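\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\lex{\,\mathrm{lex}}
\def\refi{\,\mathrm{ref}}
\def\sev{\,\mathrm{sev}}
\def\nat{\,\mathrm{nat}}
\def\res{\,\mathrm{res}}
\def\rad{\,\mathrm{rad}}
\def\sevr{\,\mathrm{sevr}}
\def\psev{\,\mathrm{psev}}
\def\msev{\,\mathrm{msev}}
\def\dsev{\,\mathrm{dsev}}
\def\full{\,\mathrm{full}}
\def\cmp{\,\mathrm{cmp}}
\def\merge{\,\mathrm{merge}}

\title{On the Expressive Power of Mixed Iterated Revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agent may absorb each new formula by a different belief change operator.
This article determines which beliefs such mixed sequences form from a state of
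no information. Twelve operators are covered, including lexicographic, natural,
restrained and severe revision, refinement, severe withdrawal and revision by
comparison. Up to a polynomial overhead, the beliefs are exactly the decision
lists whose conditions are conjunctions of the input formulae and their
negations; withdrawn and reference formulae are unrestricted and do not count
as inputs. Unconditional separations follow. Given $n$ independent reports, the
task is to place the models that contradict at most $k$ of them before the
models that agree with at most $k$. If the inputs are the reports and their
negations, polynomially many changes suffice if and only if
$k=O(\sqrt{n\log n})$. If the inputs are conjunctions of these,
$k=\lfloor n/4\rfloor$ takes $O(n^3)$ mixed changes, but exponentially many of
any single kind. Rott's bounded revision, with clauses as references, attains
every $k<n/2$ by $O(n^2)$ revisions by the reports and their negations.
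\end{abstract}

\section{Introduction}

Beliefs can be changed in many ways. A new formula may override all that was
learned before (lexicographic revision~\cite{spohn,nayak}), settle only the
current case (natural revision~\cite{boutilier}) or just break ties
(refinement~\cite{papini}). An old one may be given up (severe
withdrawal~\cite{rottpagnucco}). An agent may pick a different operator at each
step~\cite{boothmeyer}. What it gains from this freedom is the subject of this
article.

\begin{example}
\label{painting}
A painting is lost. An archivist has $n$ letters by people who saw it, each
describing one detail: a dog ($x_1$), an open window ($x_2$), and so on. Copies
turn up from time to time, and none matches all letters. She would like to
regard every copy that matches nine letters in ten as more plausible than every
copy that matches only one in ten.

If she revises lexicographically, the last letter she reads outweighs all
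others together. If she refines, the first does. She may try something more
elaborate: read the letters many times, suppose some of them false for a while,
withdraw beliefs, choose the operator anew on each occasion. None of this helps
much. Whatever she does with these operators, the number of steps she needs
grows exponentially with $n$.
\end{example}

Liberatore~\cite{mixed} reduces ten operators to lexicographic revision and
derives an algorithm for their mixed sequences. He notes that the resulting
beliefs may involve both conjunctions and disjunctions, and suggests on this
ground that mixing increases expressive power. He leaves open the case of
operators based on numbers or on a reference formula.

The question is empty if the formulae are unrestricted, since one revision by
$G$ produces the belief $G$. The power of the operators shows when the formulae
come from a given stock of {\em reports}, and the operators have to do the
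combining. The following running example starts from the state of no
information $C_0$ and combines four reports into the belief
$(a\vee b)\wedge(c\vee d)$.
\[
C_0\lex(b)\lex(a)\sev(\neg a)\nat(c)\refi(d)\sev(\neg c)
\]

Each change may split and merge what the earlier ones built. Longer sequences
could be expected to yield more and more deeply nested combinations. They do
not. The following is proved for the ten operators of~\cite{mixed} together
with deep severe revision and revision by comparison.

\begin{itemize}

\item The belief formed by $\ell$ changes by reports and negated reports is a
{\em decision list} of $O(\ell^5)$ rules. Each rule accepts or rejects the
models of a conjunction of reports and negated reports, and the first
applicable rule wins. The same holds for every sphere of the resulting
ordering. Conversely, every consistent decision list is the belief formed by a
sequence of length linear in its size.

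\item Given $n$ independent reports, an ordering {\em tolerates $k$ errors} if
the models contradicting at most $k$ reports precede those agreeing with at
most $k$. For $k\le n/4$, the shortest sequence of changes by reports and
negated reports that achieves this has length $e^{\Theta(k^2/n)}$, up to
factors polynomial in $n$.

\item Mixing can be exponentially better than not mixing. When the changes are
by conjunctions of reports and negated reports, tolerating
$\lfloor n/4\rfloor$ errors takes $O(n^3)$ mixed changes, but $2^{\Omega(n)}$
changes of any one of the twelve kinds.

\item Rott's bounded revision~\cite{rott12} is exponentially stronger than all
these mixtures, although its two extreme cases are just natural and
lexicographic revision. With clauses as references, it sorts the models by the
number of reports they contradict in $n(n+1)$ revisions by reports and negated
reports.

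\end{itemize}

All sequences start from $C_0$. The formulae of withdrawals and the reference
formulae only select a position in the ordering, and are left unrestricted. No
auxiliary variables are introduced and later projected away. The lower bounds
need no complexity assumption and hold however the operators are chosen.

Section~\ref{preliminaries} defines the operators. Section~\ref{reductions}
reduces them to three elementary changes. Section~\ref{normalform} proves the
correspondence with decision lists, and Section~\ref{counting} the separations.
Section~\ref{conclusions} compares the results with the literature and lists
some open problems.

\section{Preliminaries}
\label{preliminaries}

The alphabet is finite and $\Omega$ is the set of its models. A formula is
identified with its set of models. The two {\em sides} of a formula $P$ are $P$
and $\neg P$. Two sets {\em agree} on a side if they have the same intersection
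with it.

\subsection{Total preorders}

A total preorder $C$ is written as a sequence of nonempty classes that
partition $\Omega$, the most plausible first. The notation $E<F$ means that
class $E$ comes before class $F$. The first class is the {\em base}: it is what
the agent believes. The flat preorder is $C_0=[\Omega]$. The minimal models of
a consistent formula $P$ are $\min(C,P)=V\cap P$, where $V$ is the first class
that meets $P$.

\begin{definition}
For a class $E$, the set $E^-$ is the union of the classes before $E$, and
$E^+=E^-\cup E$. These sets are the {\em spheres} of the preorder.
\end{definition}

The spheres~\cite{grove} form a chain from $\emptyset$ to $\Omega$, which
determines the preorder. The base is the smallest nonempty sphere.

\subsection{Iterated revisions}

An operator is conveniently defined by listing the spheres of its result, apart
from $\emptyset$ and $\Omega$. In the following table $E$ ranges over the
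classes of $C$. The first and the last class that meet $P$ are $V$ and $Z$, and
$K=\min(C,P)=V^+\cap P$. The reference $Q$ is not a tautology, and $Y$ is the
first class that meets $\neg Q$.

\begin{center}
\begin{tabular}{lll}
operator & & spheres of the result \\ \hline
lexicographic revision & $\lex(P)$ & $E^+\cap P$;\quad $E^+\cup P$ \\
refinement & $\refi(P)$ & $E^-\cup(E\cap P)$;\quad $E^+$ \\
severe antiwithdrawal & $\sev(P)$ & $E^+$ for $E\ge V$ \\
natural revision & $\nat(P)$ & $K$;\quad $K\cup E^+$ \\
very radical revision & $\rad(P)$ & $E^+\cap P$ \\
full meet revision & $\full(P)$ & $K$ \\
plain severe revision & $\psev(P)$ & $K$;\quad $E^+$ for $E>V$ \\
deep severe revision & $\dsev(P)$ & $E^+\cap P$;\quad $E^+$ for $E\ge Z$ \\
revision by comparison & $\cmp(P,Q)$ &
  $E^+\cap P$ for $E<Y$;\quad $E^+$ for $E\ge Y$
\end{tabular}
\end{center}

Severe antiwithdrawal by $P$ is the severe withdrawal of $\neg P$. Restrained,
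severe and moderate severe revision are compositions~\cite{mixed}:
\[
\res(P)=\refi(P)\nat(P),\qquad
\sevr(P)=\sev(P)\nat(P),\qquad
\msev(P)=\sev(P)\lex(P).
\]
Deep severe revision is taken from~\cite{forgetting}, revision by comparison
from~\cite{fermerott} and the other ten from~\cite{mixed,rott09}. By
convention, a change by an inconsistent formula does nothing.

A {\em mixed sequence} is a sequence of changes of these twelve kinds applied
to $C_0$. Its length is the number of changes.

\begin{definition}
Let $M$ be a finite set of formulae, the {\em reports}. A {\em signed report}
is a formula of $M\cup\{\top\}$ or its negation. A mixed sequence is
{\em over $M$} if the formula $P$ of every change other than a severe
antiwithdrawal is equivalent to a signed report.
\end{definition}

\subsection{Decision lists}

Decision lists were introduced by Rivest~\cite{rivest}. No bound is placed here
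on the length of their conditions.

\begin{definition}
A {\em decision list} over $M$ is a sequence of rules. Each has a condition,
which is a conjunction of signed reports, and a verdict, either accept or
reject. A model receives the verdict of the first rule whose condition it
satisfies, and is rejected if there is none. The list {\em defines} the set of
accepted models.
\end{definition}

The size of a list is its number of rules plus its total number of conjuncts.
If the conditions are $T_1,\ldots,T_s$, the defined set is
\begin{equation}
\label{depththree}
\bigvee_{j\ \mathrm{accepting}}\Big(T_j\wedge\bigwedge_{i<j}\neg T_i\Big).
\end{equation}
This is a disjunction of conjunctions of disjunctions of signed reports. It has
depth three over them, and size polynomial in that of the list.

\section{Reductions}
\label{reductions}

The reductions in~\cite{mixed} introduce new formulae such as $\min(C,P)$,
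which depend on the whole past. They cannot be used here, because the form of
these formulae is what is to be established. The reductions in this section
keep the formula and give more freedom to the operators. They employ three
{\em elementary changes}, each having a formula $P$. The first is lexicographic
revision. The other two follow.

\begin{definition}
Let $V$ be any class of $C$ such that $K=V^+\cap P$ is not empty. The
{\em raise} of $P$ at $V$ removes the models of $K$ from their classes and
makes $K$ the first class.
\end{definition}

\begin{definition}
A change from $C$ to $C'$ is {\em steady} with formula $P$ if there is a
nondecreasing map $h$ from the classes of $C'$ to the classes of $C$ such that,
for every class $F$ of $C'$ and each side of $P$, each of $F^-$ and $F^+$
agrees on that side with one of $\emptyset$, $h(F)^-$, $h(F)^+$ and $\Omega$.
\end{definition}

A steady change takes the borders of each new class from a single old class.
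Steadiness is a condition rather than an operator, and many operators meet it.

\begin{theorem}
\label{elementary}
Every change of the twelve kinds by $P$ is a sequence of at most two elementary
changes, each with formula $P$ or $\top$. A severe antiwithdrawal only needs
the formula $\top$.
\end{theorem}

\begin{proof}
Let $V$, $Z$ and $Y$ be as in the table. Natural revision is the raise of $P$
at $V$. Severe antiwithdrawal is the raise of $\top$ at $V$. It remains to
prove that the other six non-lexicographic operators of the table are steady;
the three compositions then follow.

Refinement splits each class $E$ in at most two. The pieces are mapped to $E$.
Their spheres are among $E^-$, $E^+$ and $E^-\cup(E\cap P)$, and the last
agrees with $E^+$ on $P$ and with $E^-$ on $\neg P$.

Two sorts of classes recur in the other five operators. An {\em unchanged}
class is a class of $C$ that keeps both its spheres; it is mapped to itself. A
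{\em trimmed} class is a set $E\cap P$ with spheres $E^-\cap P$ and
$E^+\cap P$; it is mapped to $E$. Both meet the condition. Each of the five
results comprises some trimmed classes, then at most one further class $F$,
then some unchanged classes. The class $F$ is as follows, where $V'$ is the
class after $V$.

\begin{center}
\begin{tabular}{l|lllll}
 & $\rad$ & $\full$ & $\psev$ & $\dsev$ & $\cmp$ \\ \hline
$F^-$ & $P$ & $V^+\cap P$ & $(V')^-\cap P$ & $P$ & $Y^-\cap P$ \\
$F^+$ & $\Omega$ & $\Omega$ & $(V')^+$ & $Z^+$ & $Y^+$ \\
$h(F)$ & last class & $V$ & $V'$ & $Z$ & $Y$
\end{tabular}
\end{center}

If $V$ is the last class, plain severe revision is full meet revision. In every
column $F$ meets the condition and the map is nondecreasing.
\end{proof}

\begin{example}
The running example comprises two lexicographic revisions, two raises, a steady
change and another raise. Writing $B$ for $a\vee b$, a bar for negation and
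juxtaposition for conjunction, its preorders are:
\[
\begin{array}{ll}
C_1=[b,\bar b] &
C_4=[Bc,B\bar c,\bar B] \\
C_2=[ab,a\bar b,\bar ab,\bar a\bar b] &
C_5=[Bcd,Bc\bar d,B\bar cd,B\bar c\bar d,\bar Bd,\bar B\bar d] \\
C_3=[B,\bar B] &
C_6=[B(c\vee d),B\bar c\bar d,\bar Bd,\bar B\bar d]
\end{array}
\]
\end{example}

\section{The normal form}
\label{normalform}

A sequence of $m$ elementary changes is fixed. Change $u$ has formula $P_u$ and
turns $C_{u-1}$ into $C_u$. If it is a raise, it is at class $V_u$ and creates
the class $K_u$. A class $W$ of $C_m$ is also fixed, and the aim is a decision
list for $W^+$. By convention, $P_0=P_{m+1}=\top$.

Whether a model is in $W^+$ can be decided by scanning the sequence backwards.
The scan may follow exponentially many routes. The main point is that the route
need not be remembered: if the scan gets to a certain time, its position there
is certified by one of polynomially many conjunctions.

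\subsection{Runs}

Each change comes with a map $h_u$ from classes of $C_u$ to classes of
$C_{u-1}$. For a steady change it is the map in the definition. For a
lexicographic revision, $h_u(F)$ is the class that contains $F$. For a raise it
is the same, except that $h_u(K_u)$ is undefined. The map of a steady change or
a raise is nondecreasing on its domain. That of a lexicographic revision is
nondecreasing on the classes contained in each side of $P_u$.

A {\em pointer} at time $u$ is a pair $(F,\sigma)$, where $F$ is a class of
$C_u$ and $\sigma\in\{-,+\}$. It stands for the sphere $F^\sigma$.

\begin{definition}
The {\em run} of a model $I$ starts at time $m$ with the pointer $(W,+)$. From
the pointer $(F,\sigma)$ at time $u$, step $u$ either stops with a verdict or
moves to a pointer at time $u-1$.
\begin{itemize}
\item Lexicographic revision. If $I$ and $F$ are on the same side of $P_u$,
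move to $(h_u(F),\sigma)$. Otherwise, accept if $I\models P_u$ and reject if
not.
\item Raise, $F=K_u$. If $I\models P_u$ and $\sigma=+$, move to $(V_u,+)$.
Otherwise, reject.
\item Raise, $F\ne K_u$. If $I\models P_u$ and $h_u(F)\le V_u$, move to
$(V_u,+)$. Otherwise, move to $(h_u(F),\sigma)$.
\item Steady change. Take the first of $\emptyset$, $h_u(F)^-$, $h_u(F)^+$,
$\Omega$ that agrees with $F^\sigma$ on the side of $I$. Respectively reject,
move to $(h_u(F),-)$, move to $(h_u(F),+)$, accept.
\item Step $0$. Accept if $\sigma=+$ and reject if $\sigma=-$.
\end{itemize}
The model {\em reaches} time $u$ if its run has a pointer at time $u$. The class
of this pointer is $N_u(I)$.
\end{definition}

\begin{lemma}
\label{correct}
The run of $I$ accepts if and only if $I\in W^+$.
\end{lemma}

\begin{proof}
It suffices to show that a move preserves whether $I$ is in the sphere of the
pointer, and that a stop reports this correctly. This is immediate for steady
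changes and for step $0$.

After a lexicographic revision, $F^\sigma$ is $h_u(F)^\sigma\cap P_u$ if
$F\subseteq P_u$, and $h_u(F)^\sigma\cup P_u$ otherwise. This gives the first
case of the definition.

After a raise, $K_u^-=\emptyset$ and $K_u^+=V_u^+\cap P_u$, which gives the
second. Every other class has $F^\sigma=K_u\cup h_u(F)^\sigma$. On $\neg P_u$
this set agrees with $h_u(F)^\sigma$. On $P_u$ it agrees with
$V_u^+\cup h_u(F)^\sigma$, which is $V_u^+$ if $h_u(F)\le V_u$ and
$h_u(F)^\sigma$ otherwise.
\end{proof}

\begin{example}
Let $W$ be the base of the running example. The run of the model
$\bar abc\bar d$ goes through the pointers $(W,+)$, $(B\bar cd,+)$,
$(B\bar c,-)$, $(B,+)$, $(\bar ab,+)$, $(b,+)$, $(\Omega,+)$ and accepts. With
$c$ false, the pointer at time $3$ is $(B,-)$ and step $3$ rejects.
\end{example}

The outcome of step $u$ only depends on the pointer and on the side of $P_u$
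where $I$ is. For $1\le u\le m$, a class $F$ of $C_u$ is {\em transparent} for
a side if on that side step $u$ moves $(F,\sigma)$ to $(h_u(F),\sigma)$ for both
signs $\sigma$. When a class is not transparent, the sign is forgotten.

\begin{lemma}
\label{opaque}
Let $I$ and $J$ reach time $u-1$, be on the same side of $P_u$ and have
$N_u(I)=N_u(J)$. If this class is not transparent for that side, $I$ and $J$
have the same pointer at time $u-1$.
\end{lemma}

\begin{proof}
Let $F$ be the class. The claim is obvious if the signs at time $u$ coincide.
Otherwise, neither $(F,-)$ nor $(F,+)$ stops. In a lexicographic revision this
makes $F$ transparent. In a raise, either $F$ is transparent or both pointers
move to $(V_u,+)$.

In a steady change, the only case to exclude is that $(F,-)$ moves to
$(h_u(F),+)$ and $(F,+)$ to $(h_u(F),-)$. Since $F^-\subseteq F^+$ and
$h_u(F)^-\subseteq h_u(F)^+$, these four sets would agree on the side. The
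first set agreeing with $F^-$ would then not be $h_u(F)^+$.
\end{proof}

\subsection{Tracks}

The class of the pointer follows the maps $h_u$, except when a raise sends it
to $V_u$. From there it follows the maps again. Therefore, it always lies on one
of at most $m+1$ tracks, which do not depend on the model.

\begin{definition}
There is a {\em track} $t$ for $t=m+1$ and for every $t$ such that change $t$
is a raise. Its class at time $t-1$ is $E(t,t-1)=V_t$, where $V_{m+1}=W$. Its
earlier classes are $E(t,u-1)=h_u(E(t,u))$, as long as they are defined.

Track $t$ is {\em live} for $I$ at time $u$ if:
\begin{enumerate}
\item $u<t$ and $E(t,u)$ is defined;
\item $I\models P_t$;
\item $I$ and $E(t,v)$ are on the same side of $P_v$ for every lexicographic
revision $v$ with $u<v<t$.
\end{enumerate}
\end{definition}

A track may be live even if the run never uses it. The next lemma shows that
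this does no harm. It replaces the history of the run with a maximum.

\begin{lemma}
\label{maximum}
If $I$ reaches time $u$, some track is live for $I$ at time $u$, and $N_u(I)$
is the greatest of the classes $E(t,u)$ of the live tracks.
\end{lemma}

\begin{proof}
The proof is by downward induction on $u$. At time $m$ the only live track is
$m+1$, and its class is $W$. Let $I$ reach time $u-1$, and let the claim hold
for $N=N_u(I)$.

If change $u$ is steady, the live tracks remain the same and
$N_{u-1}(I)=h_u(N)$. The claim follows because $h_u$ is nondecreasing.

If it is a lexicographic revision, the tracks that remain live are those whose
class is on the side of $I$. Since the run does not stop, $N$ is on that side.
It is therefore the greatest class of the remaining tracks. The claim follows
because $N_{u-1}(I)=h_u(N)$ and $h_u$ is nondecreasing on that side.

If it is a raise, the tracks that remain live are those whose class is not
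$K_u$. In addition, track $u$ is live if and only if $I\models P_u$. Two cases
are possible.

If $N=K_u$, all tracks live at time $u$ have class $K_u$, because no class is
before it. None remains live. Since the run does not stop, $I\models P_u$ and
$N_{u-1}(I)=V_u$. This is the class of track $u$, the only live one.

If $N\ne K_u$, the greatest class of the remaining tracks is $h_u(N)$. The
greatest among all live tracks is $\max(h_u(N),V_u)$ if $I\models P_u$ and
$h_u(N)$ otherwise. In both cases it is $N_{u-1}(I)$.
\end{proof}

The maximum still has to be certified by a conjunction, while a track being not
live is a disjunction. This is possible because all tracks test the same
lexicographic revisions, in the same order.

\begin{lemma}
\label{certificates}
For every time $u$ there is a set of at most $2(m+1)^3$ conjunctions of
formulae $P_v$ and $\neg P_v$, the {\em certificates} of time $u$, such that:
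\begin{enumerate}
\item every model that reaches time $u$ satisfies a certificate;
\item if $I$ and $J$ reach time $u$ and satisfy the same certificate, then
$N_u(I)=N_u(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_1<\cdots<v_q$ be the lexicographic revisions of index greater than $u$.
A model $I$ has a binary word $w(I)$ of length $q$, which lists its sides of
$P_{v_1},\ldots,P_{v_q}$. A track $t$ with $E(t,u)$ defined has a word $w_t$,
which lists the sides of $E(t,v_i)$ for $v_i<t$. The third condition of being
live says that $w_t$ is a prefix of $w(I)$.

Let $I$ reach time $u$. Let $\pi$ be the shortest prefix of $w(I)$ that is not
a proper prefix of any $w_t$. It exists because no $w_t$ is longer than $w(I)$.
It is either empty or a one-letter extension of a proper prefix of some $w_t$.
It has therefore at most $2(m+1)^2$ possible values.

If a word begins with $\pi$, it has $w_t$ as a prefix if and only if $\pi$
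does. Indeed, of two prefixes of a word one is a prefix of the other, and $\pi$
is not a proper prefix of $w_t$.

Let $t_1,t_2,\ldots$ be the tracks whose word is a prefix of $\pi$, sorted by
nonincreasing class at time $u$, with ties broken by index. By
Lemma~\ref{maximum} there is a first $j$ such that $I\models P_{t_j}$. The
certificate of $I$ is the conjunction of the formulae $P_{v_i}$ or
$\neg P_{v_i}$ spelled by $\pi$, together with
\[
\neg P_{t_1}\wedge\cdots\wedge\neg P_{t_{j-1}}\wedge P_{t_j}.
\]
For every model $J$ of this conjunction, $t_j$ is a live track of greatest
class. If $J$ reaches time $u$, Lemma~\ref{maximum} gives $N_u(J)=E(t_j,u)$.
The certificate is determined by $\pi$ and $j\le m+1$, which proves the bound.
\end{proof}

\subsection{From sequences to decision lists}

A certificate of time $u$ says nothing about the models that do not reach time
$u$. A decision list can dispose of them by earlier rules.

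\begin{theorem}
\label{main}
Every sphere of the preorder obtained from $C_0$ by $m$ elementary changes with
formulae $P_1,\ldots,P_m$ is defined by a decision list over
$\{P_1,\ldots,P_m\}$ of at most $8(m+1)^5$ rules.
\end{theorem}

\begin{proof}
The empty sphere is defined by the empty list. For a sphere $W^+$, a rule is
built from each model $I$.

Let $r$ be the step where the run of $I$ stops; it is called the {\em rank} of
the rule. Let $v$ be the least index with $r<v\le m$ such that $N_v(I)$ is not
transparent for the side of $I$, and $v=m+1$ if there is none. The verdict of
the rule is that of the run. Its condition is the conjunction of:
\begin{enumerate}
\item a certificate of time $v$ satisfied by $I$ and the side of $P_v$ that
contains $I$, if $v\le m$;
\item the side of $P_u$ that contains $I$, for every $u$ with $r<u<v$ such that
$N_u(I)$ is transparent for one side only;
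\item the side of $P_r$ that contains $I$.
\end{enumerate}

{\em Every model $J$ that reaches time $r$ and satisfies this condition stops
at step $r$ with the verdict of the rule.} First, $I$ and $J$ have the same
pointer at time $v-1$. If $v=m+1$, it is the initial one. Otherwise,
$N_v(I)=N_v(J)$ by Lemma~\ref{certificates}, both models reach time
$v-1\ge r$, and Lemma~\ref{opaque} applies. At each $u=v-1,\ldots,r+1$, the
common class is transparent for the side of $I$ by the choice of $v$. By the
second part of the condition it is also transparent for the side of $J$. The
two pointers therefore coincide down to time $r$. By the third part, step $r$
has the same outcome for both.

{\em There are at most $8(m+1)^5$ different rules.} A rule is determined by
$r$, $v$, the certificate and the sides of $P_v$ and $P_r$. Indeed, these
determine the pointer at time $v-1$, as just shown. The pointers down to time
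$r$ are obtained from it by the maps $h_u$. Each conjunct in the second part is
the only side for which the corresponding class is transparent. The pointer at
time $r$ and the side of $P_r$ determine the verdict. The number of rules is at
most $(m+1)^2\cdot 2(m+1)^3\cdot 4$.

The list comprises these rules by nonincreasing rank. Let $J$ be a model whose
run stops at step $r'$. It satisfies the condition of its own rule, of rank
$r'$. The first rule that applies to $J$ has therefore a rank $r\ge r'$, and
$J$ reaches time $r$. As proved above, the verdict of this rule is that of the
run of $J$. By Lemma~\ref{correct}, the list defines $W^+$.
\end{proof}

The theorem applies to every operator made of elementary changes, regardless of
how it selects them. For the twelve operators, it combines with
Theorem~\ref{elementary}.

\begin{corollary}
\label{lists}
The base and every other sphere of a mixed sequence over $M$ of length $\ell$
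are each defined by a decision list over $M$ of at most $8(2\ell+1)^5$ rules,
with $O(\ell)$ conjuncts in each.
\end{corollary}

\subsection{From decision lists to sequences}

Three of the operators suffice for the converse.

\begin{theorem}
\label{converse}
If a decision list over $M$ with $s$ rules and $c$ conjuncts overall defines a
nonempty set, this set is the base of a mixed sequence over $M$ of length at
most $c+2s$. The sequence comprises refinements by the conjuncts of the
accepting rules and by the negated conjuncts of the rejecting rules, severe
antiwithdrawals by conjunctions of literals, and full meet revisions by $\top$.
\end{theorem}

\begin{proof}
Let $B_j$ be the set defined by the rules from the $j$-th on, with
$B_{s+1}=\emptyset$. If $T$ is the condition of rule $j$, then $B_j$ is
$B_{j+1}\cup T$ when the rule accepts and $B_{j+1}\setminus T$ when it rejects.
For $j=s+1,\ldots,1$, a preorder is built whose spheres are exactly
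$\emptyset$, $B_j$ and $\Omega$. The first is $C_0$.

If rule $j$ accepts, the preorder for $j+1$ is refined by each conjunct of $T$.
Within each of its classes, the models of $T$ now precede the others.
Therefore, $B_{j+1}\cup T$ is a sphere. If the rule rejects, the refinements
are by the negated conjuncts. The models of $T$ now follow the others within
each class, and $B_{j+1}\setminus T$ is a sphere.

If $B_j$ is not empty, let $Q$ be the conjunction of the literals true in one
model of the last class contained in $B_j$. Then $\sev(Q)$ makes $B_j$ the
first class, and $\full(\top)$ merges the others. If $B_j$ is empty, the same
is done with $\Omega$ in its place, which yields $C_0$.
\end{proof}

Corollary~\ref{lists} and Theorem~\ref{converse} characterize the expressive
power of mixed sequences.

\begin{corollary}
Let $M_1,M_2,\ldots$ be sets of reports and $B_1,B_2,\ldots$ nonempty sets of
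models. The sets $B_n$ are the bases of mixed sequences over $M_n$ of length
polynomial in $n$ if and only if they are defined by decision lists over $M_n$
of size polynomial in $n$.
\end{corollary}

\subsection{Lexicographic sequences}

The normal form also bounds the representation of the whole preorder. Let
$\merge(B)$ be the change that makes a sphere $B$ into a single class, and does
nothing if $B$ is empty. The following two identities are from~\cite{mixed},
where $L_1,\ldots,L_j$ and $R$ are arbitrary and $B$ is a sphere of
$C=C_0\lex(L_1)\ldots\lex(L_j)$.
\begin{align}
C\refi(R)&=C_0\lex(R)\lex(L_1)\ldots\lex(L_j) \label{reflex}\\
C\merge(B)&=C_0\lex(L_1\vee B)\ldots\lex(L_j\vee B)\lex(B) \label{mergelex}
\end{align}

The translation into lexicographic revisions in~\cite{mixed} builds each $B$
from the previous formulae, so that the nesting grows along the sequence. This
can be avoided.

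\begin{corollary}
\label{history}
The preorder of a mixed sequence over $M$ of length $\ell$ is also obtained
from $C_0$ by $O(\ell)$ lexicographic revisions. Their formulae are Boolean
combinations of reports of constant depth and of size polynomial in $\ell$,
without shared subformulae.
\end{corollary}

\begin{proof}
In the notation of Theorem~\ref{elementary}, and with
$G=Y^+\setminus(Y^-\cap P)$:
\[
\begin{array}{ll}
\sev(P)=\merge(V^+) & \rad(P)=\lex(\neg P)\merge(\neg P)\lex(P)\\
\nat(P)=\lex(K) & \dsev(P)=\lex(\neg P)\merge(Z^+\setminus P)\lex(P)\\
\full(P)=\merge(\Omega)\lex(K) & \cmp(P,Q)=\lex(G)\merge(G)\lex(Y^-\cap P)\\
\psev(P)=\merge((V')^+)\lex(K)
\end{array}
\]
Every argument on the right combines $P$ with at most two spheres of an
intermediate preorder. By Corollary~\ref{lists}, these spheres can be written
in the form~(\ref{depththree}) in polynomial size. Applying~(\ref{reflex})
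and~(\ref{mergelex}) from left to right leaves $O(\ell)$ lexicographic
revisions, each by a disjunction of $O(\ell)$ such arguments.
\end{proof}

\section{Counting}
\label{counting}

In this section the alphabet is $X=\{x_1,\ldots,x_n\}$. Each variable is an
independent report, like the letters of Example~\ref{painting}.

\begin{definition}
Let $1\le k<n/2$. A model is {\em high} if it falsifies at most $k$ variables,
and {\em low} if it satisfies at most $k$. A preorder {\em tolerates $k$
errors} if every high model strictly precedes every low model. A sequence
tolerates $k$ errors if its preorder does.
\end{definition}

Equivalently, some sphere contains all high models and no low model. This is
easy to obtain with numbers. Spohn's conditionalization~\cite{spohn} of the
zero ranking by $x_1,\ldots,x_n$, each with firmness one, ranks every model by
the number of variables it falsifies. It tolerates every $k<n/2$ after $n$
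steps.

\subsection{Mixed sequences}

The lower bound for decision lists is an application of the standard method of
random restrictions~\cite{fss,ajtai}.

\begin{lemma}
\label{restriction}
A decision list over $X$ that accepts all high models and no low model has at
least $\frac12 e^{k^2/(16n)}$ rules.
\end{lemma}

\begin{proof}
Suppose it has fewer. The rules with inconsistent conditions are removed, and a
last rule rejecting on $\top$ is added. A condition is {\em wide} if it
contains more than $k/2$ different variables. The added one is not.

Each variable is independently fixed with probability $k/(4n)$, to true or
false with equal chances. By Markov's inequality, more than $k/2$ variables are
fixed with probability at most $1/2$. A given wide condition has none of its
literals falsified with probability at most
\[
\Big(1-\frac{k}{8n}\Big)^{k/2}\le e^{-k^2/(16n)}.
\]
The probability that this happens for some wide condition is less than $1/2$.
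Therefore, some partial assignment fixes at most $k/2$ variables and falsifies
all wide conditions.

The first condition it does not falsify is not wide, and is made true by fixing
at most $k/2$ further variables. All completions of the resulting assignment
receive the same verdict. Yet, at most $k$ variables are fixed. Setting all
others to true gives a high model, and setting them to false gives a low model.
\end{proof}

\begin{theorem}
\label{tolerance}
If a mixed sequence over $X$ of length $\ell$ tolerates $k$ errors, then
\[
2\ell+1\ge\tfrac12 e^{k^2/(80n)}.
\]
If $k\le n/4$, some mixed sequence over $X$ of length $O(n^2e^{4k^2/n})$
tolerates $k$ errors. As a result, polynomial length suffices if and only if
$k=O(\sqrt{n\log n})$.
\end{theorem}

\begin{proof}
Corollary~\ref{lists} and Lemma~\ref{restriction} give
$8(2\ell+1)^5\ge\frac12e^{k^2/(16n)}$, which implies the lower bound.

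No low model satisfies a conjunction of $k+1$ different variables. If these are
chosen uniformly at random, a given high model satisfies it with probability at
least
\[
\prod_{i=0}^{k}\Big(1-\frac{k}{n-i}\Big)
\ge\Big(1-\frac{4k}{3n}\Big)^{k+1}
\ge e^{-2k(k+1)/n}\ge e^{-4k^2/n},
\]
since $k\le n/4$ and $1-y\ge e^{-3y/2}$ for $0\le y\le 1/3$. Let
$s=\lceil ne^{4k^2/n}\rceil$ such conjunctions be drawn independently. A given
high model satisfies none with probability at most $e^{-n}<2^{-n}$. For some
choice, every high model satisfies one of them. Theorem~\ref{converse} turns
the list that accepts on these conjunctions into a sequence of length at most
$s(k+3)$.
\end{proof}

The agent might be allowed to combine the reports before revising by them. A
bounded amount of this is not enough for following the majority. The depth of a
formula is the nesting of its conjunctions and disjunctions, which have any
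number of arguments, with negations on variables only. The size of a sequence
is its length plus the size of its formulae.

\begin{theorem}
\label{majority}
For every $d$ there is $c>0$ such that, for all large odd $n$, every mixed
sequence over formulae of depth at most $d$ that tolerates $(n-1)/2$ errors has
size at least $2^{n^c}$.
\end{theorem}

\begin{proof}
One of its spheres is the set of models that satisfy most variables. By
Corollary~\ref{lists} and~(\ref{depththree}), this set has a formula of depth
at most $d+3$ and of size polynomial in that of the sequence. For every fixed
depth there is $c'>0$ such that majority requires circuits, and therefore
formulae, of size $2^{n^{c'}}$ for all large $n$~\cite{hastad}. Every positive
$c<c'$ satisfies the claim.
\end{proof}

\subsection{Sequences of one kind}

Conjunctions of reports do help with a wide margin of errors. They only help an
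agent that mixes its operators.

\begin{theorem}
\label{onekind}
Let $n\ge4$ and $k=\lfloor n/4\rfloor$, and let the formula $P$ of every change
be a conjunction of literals. Some mixed sequence of length $O(n^3)$ tolerates
$k$ errors. Every sequence of a single one of the twelve kinds that tolerates
$k$ errors has length $2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
The mixed sequence comes from Ajtai's construction of an approximate
majority~\cite{ajtai}. Let $w=\lceil\log_{3/2}(2n)\rceil$ and
\[
G=\bigwedge_{i=1}^{n}\ \bigvee_{j=1}^{2^w}T_{ij},
\]
where each $T_{ij}$ is a conjunction of $w$ variables, all drawn uniformly and
independently. A given high model falsifies a disjunction with probability at
most $(1-(3/4)^w)^{2^w}\le e^{-2n}$. It falsifies $G$ with probability at most
$ne^{-2n}<2^{-n}$. A given low model satisfies a disjunction with probability
at most $2^w4^{-w}\le 1/4$, and $G$ with probability at most $4^{-n}$. Some
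choice of $G$ is therefore true in all high models and false in all low models.

This formula is defined by a decision list over the formulae $T_{ij}$, which
rejects on each $\bigwedge_j\neg T_{ij}$ and then accepts on $\top$.
Theorem~\ref{converse} turns it into a sequence whose refinements are by the
formulae $T_{ij}$. All its changes are by conjunctions of literals. Its length
is $O(n2^w)=O(n^3)$.

For the lower bound, every sphere of a sequence of one kind and length $\ell$
is shown to have a decision list over $X$ of at most $2\ell n+1$ rules. The
claim then follows from Lemma~\ref{restriction}.

For all kinds except $\nat$, $\refi$ and $\res$, every new sphere is $D$,
$D\cup P$ or $D\cap P$ for an old sphere $D$. A list for $D\cup P$ is obtained
by placing a rule that accepts on $P$ before the list for $D$. A list for
$D\cap P$ is obtained by placing there a rejecting rule for the negation of
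each literal of $P$. The spheres of $C_0$ need at most one rule, and each
change adds at most $n$.

The other three kinds are made of natural revisions and refinements. These
preserve the property that $\min(C,T)$ is a conjunction of literals for every
consistent conjunction of literals $T$, which holds in $C_0$. Indeed,
$\min(C\refi(P),T)$ is either $\min(C,T)\cap P$ or $\min(C,T)$, and
$\min(C\nat(P),T)$ is either $\min(C,P)\cap T$ or $\min(C,T)$. Every natural
revision is therefore a lexicographic revision by the conjunction $\min(C,P)$.
By~(\ref{reflex}), the sequence amounts to at most $2\ell$ lexicographic
revisions by conjunctions, and the previous case applies.
\end{proof}

\subsection{Bounded revision}

Theorems~\ref{tolerance} and~\ref{majority} might suggest that counting
requires numbers. It does not.

Bounded revision~\cite{rott12} has a formula $P$ and a reference $Q$. Let $U$
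be the smallest sphere that meets $P\wedge\neg Q$, or $\Omega$ if there is
none. The result is $C\lex(P\cap U)$: the models of $P$ in $U$ move to the
front and keep their order. The reference $\bot$ gives natural revision and the
reference $\top$ lexicographic revision.

For every sphere $U$ that meets $P$, the change $\lex(P\cap U)$ is a bounded
revision by $P$. A suitable reference is the clause falsified by just one
model, chosen among the last of $P\cap U$. This change is called the revision
by $P$ {\em within} $U$, and is skipped if $P\cap U$ is empty. It preserves the
spheres that contain $U$, and the order of the models on each side of $P$.

\begin{lemma}
\label{split}
Let $\emptyset=U_0\subseteq U_1\subseteq\cdots\subseteq U_q$ be spheres of $C$.
At most $2q$ bounded revisions by $P$ and $\neg P$ produce a preorder that has
$U_j$ and $U_{j-1}\cup(U_j\cap P)$ among its spheres for every $j=1,\ldots,q$.
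\end{lemma}

\begin{proof}
Two revisions are made for each $j=q,\ldots,1$. Before them, $U_j$ is a sphere
of the current preorder. The order on each side of $P$ is always that of $C$.

The first revision is by $P$ within $U_j$. The result begins with $U_j\cap P$,
followed by $U_j\setminus P$ ordered as in $C$. An initial part of the latter
is $U_{j-1}\setminus P$. Therefore, the following set is a sphere:
\[
D_j=(U_j\cap P)\cup(U_{j-1}\setminus P)=U_{j-1}\cup(U_j\cap P).
\]

The second revision is by $\neg P$ within $D_j$. The result begins with
$U_{j-1}\setminus P$, followed by $U_j\cap P$ ordered as in $C$. An initial
part of the latter is $U_{j-1}\cap P$. Therefore, $U_{j-1}$ is a sphere again.

The sets $D_j$ and $U_j$ remain spheres to the end, since the second revision
and all later ones are within subsets of $D_j$.
\end{proof}

\begin{theorem}
\label{bounded}
The following holds for sequences of bounded revisions from $C_0$ with clauses
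as references.
\begin{enumerate}
\item At most $n(n+1)$ revisions by literals produce a preorder where every
model strictly precedes all models that falsify more variables.
\item If $G$ is built from $s$ occurrences of signed reports by $\wedge$ and
$\vee$, at most $2s^2$ revisions by signed reports produce a preorder that has
$G$ as a sphere.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A(i,j)$ be the set of models that falsify at most $j$ among
$x_1,\ldots,x_i$, so that $A(i,-1)=\emptyset$ and $A(i,i)=\Omega$. For
$0\le j\le i$:
\[
A(i+1,j)=A(i,j-1)\cup(A(i,j)\cap x_{i+1}).
\]
If all sets $A(i,j)$ are spheres, Lemma~\ref{split} makes all sets $A(i+1,j)$
spheres by at most $2(i+1)$ revisions. Summing over $i=0,\ldots,n-1$ proves the
first claim.

For the second, a chain of {\em marked} spheres is maintained, possibly with
repetitions. Initially it comprises $\emptyset$ and $\Omega$. Given two
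consecutive marks $U\subseteq U'$ and a subformula $H$, the following procedure
inserts the mark $U\cup(U'\cap H)$ and preserves the others.

If $H$ is a signed report, Lemma~\ref{split} is applied to the marked chain.
Otherwise, $H$ is $H_1\wedge H_2$ or $H_1\vee H_2$. The mark
$D=U\cup(U'\cap H_1)$ is inserted first. The procedure is then applied to
$H_2$, between $U$ and $D$ for a conjunction and between $D$ and $U'$ for a
disjunction. This inserts respectively
\[
U\cup(D\cap H_2)=U\cup(U'\cap H_1\cap H_2)
\quad\mbox{or}\quad
D\cup(U'\cap H_2)=U\cup(U'\cap(H_1\cup H_2)).
\]
Finally, the mark $D$ is dropped.

Applied to $G$ between $\emptyset$ and $\Omega$, the procedure makes $G$ a
sphere. It uses Lemma~\ref{split} once for each of the $s$ occurrences, always
with $q\le s$.
\end{proof}

The preorder in the first claim tolerates every $k<n/2$. By
Theorem~\ref{tolerance}, a mixed sequence over the same reports needs
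$2^{\Omega(n)}$ changes to reproduce its strict comparisons. By
Theorem~\ref{majority}, formulae of bounded depth do not bring the size down to
a polynomial. The same two bounds apply to the ranking obtained by $n$
conditionalizations.

\section{Conclusions}
\label{conclusions}

From the flat preorder and up to a polynomial, the beliefs that the twelve
operators form out of a stock of reports are the decision lists over these
reports. On conjunctions of literals this is exponentially more than what each
operator does alone, as suggested in~\cite{mixed}. It is far less than weighing
the reports. Since the lower bounds hold for every sequence, no policy for
choosing among these operators avoids them.

The operators that~\cite{mixed} leaves open do not all fall on the same side.
Revision by comparison has the same normal form as the ten. Spohn's
conditionalization and bounded revision do not. A bounded revision is a
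lexicographic revision by a suitable formula, as shown by Sezgin and
Kern-Isberner~\cite{sezgin}. Corollary~\ref{history} and
Theorems~\ref{majority} and~\ref{bounded} locate the difference: for the twelve
operators such formulae can be kept at constant depth and polynomial size along
the whole sequence, and for bounded revision they cannot.

The closest earlier work is~\cite{mixed}. The backward runs of
Section~\ref{normalform} extend its underformulae, which describe the spheres
of a lexicographic sequence. Liberatore later proved that lexicographic
histories are more compact than natural histories, by counting the classes they
generate~\cite{representing}. The separations proved here concern a single
sphere, where this argument does not apply. He also studied which preorders
each operator can reach, with no restriction on the formulae or on the length
of the sequence~\cite{abilities}. Sauerwald and Beierle~\cite{sauerwald} obtain
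Turing completeness from suitably constructed operators, whereas the operators
considered here are the established ones. Coste-Marquis et al.~\cite{coste}
compare the succinctness of languages for describing preorders.

A run is a computation of a branching program whose transitions preserve the
order of the spheres. Order-preserving programs of constant width and
polynomial length have circuits of constant depth and polynomial size, the
depth growing with the width~\cite{barrington,doron}. The width is unbounded
here, and in this case such programs can count. The bound on depth comes from
Lemmas~\ref{maximum} and~\ref{certificates} instead. The circuit techniques in
Section~\ref{counting} are not new. In particular, Lemma~\ref{restriction} is a
version for list size of a known weakness of computations with an NP oracle on
approximate counting, which goes back to Stockmeyer~\cite{stockmeyer}.

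Some problems remain open. The exponent five in Theorem~\ref{main} is unlikely
to be optimal. The characterization is about one sphere at a time:
Corollary~\ref{history} bounds the whole preorder, but does not tell which
chains of decision lists are the spheres of one short sequence. Finally, raises
and steady changes are sufficient for the normal form. A condition that is also
necessary is not known.

\begin{example}[cont.]
The archivist does not have to keep scores after all. She can read each letter
over and over, believing and disbelieving it in turn, each time down to a
carefully chosen level of plausibility. After at most $n(n+1)$ readings, a copy
that matches more letters is always more plausible than one that matches fewer.
\end{example}

\end{document}
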